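# Aligned Incentives and the Price of Private Experience in Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *personalized previous experiences* model of Levanon and Rosenfeld (2022), each user holds $n$ private labeled items and modifies her features so that the system's classifier fits them. Both sides want accuracy, so one may hope that a good enough classifier performs as well as a system that sees these items. We show that this fails, and determine the worst-case price. Our users best-respond under the 0/1 loss and squared Euclidean cost, and their items are iid and do not repeat. In every population, the infimum of the error over all classifiers exceeds the Bayes error from $k$ revealed experiences by at most $k/(n+1)$. This is sharp: as $k/n\to0$, there are populations with noisy labels in which every classifier pays $(1-o(1))k/n$. We also construct, for each $\alpha>0$, a noiseless population with Bayes error $\Theta(n^{-\alpha})$ and optimal strategic error $\Theta(n^{-\alpha/(1+\alpha)})$. Such a slowdown requires users to draw items from different distributions, since otherwise the gap is at most a factor of two. Finally, for linear tastes with margin $\gamma$, the optimal error is at most $1/(\gamma^2(n+1))$, while in high dimension every bilinear classifier can be worse by a factor of order $\log(\gamma^2n)$.

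## 1. Introduction

People often know things about their own tastes that a recommendation system does not. If they can edit what the system knows about them, they can put this knowledge to use. Strategic classification (Hardt et al., 2016) has mostly treated such edits as a threat. Levanon and Rosenfeld (2022) observed that edits become a resource when users also want correct predictions. Their richest example is the model of *personalized previous experiences* (PPE). There, each user privately remembers $n$ items and whether she liked them, and adjusts her features until the classifier agrees with her memories.

Their experiments, which use bilinear classifiers, show accuracy gains that grow with $n$ and then level off. Their generalization bounds compare the system's training and test errors. Neither says how small the error can be made. Could a better model extract much more from the same users?

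To answer this, we give the system full knowledge of the population and let it deploy any classifier. Let $\mathrm{OPT}(n)$ be the infimum of its error. Let $\mathrm{Bayes}(k)$ be the error of an optimal predictor that is simply shown $k$ of the user's experiences. Our main result is that

$$\sup_{\text{populations}}\big[\mathrm{OPT}(n)-\mathrm{Bayes}(k)\big]=(1-o(1))\,\frac kn\qquad\text{as }k/n\to0 .$$

The reason is that a user stops moving once her experiences are classified correctly. To hear from her, the system must risk being wrong, and any risk it takes on her past items it also takes on future ones. In the worst case, each experience revealed costs one mistake per $n$ predictions.

This price can change the learning rate. We give a noiseless population in which the Bayes error is of order $1/n$ and the best strategic error is of order $1/\sqrt n$, and we do the same for every polynomial rate. We then return to bilinear classifiers, and show that they lose a logarithmic factor on large-margin tastes which other classifiers avoid.

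Our results concern users who count mistakes, as in the definition of PPE, and whose items are iid and do not repeat. The classifiers in our upper bounds are very large lookup tables. Their role is to show that the lower bounds cannot be raised.

### 1.1 Related work

Sundaram et al. (2021) study the statistical and computational cost of finding the best classifier in a given class when users have general preferences. We ask how good the best classifier is. Cen et al. (2024) study users who strategize against a platform's learning algorithm. Saig et al. (2023) study the delegation of learning through monetary contracts, whereas in PPE the classifier is the system's only instrument.

A PPE user performs regularized empirical risk minimization (ERM) over a class designed by the system, so the closest lower bounds we know of concern ERM. Alon et al. (2021) give a learnable partial concept class for which every total class has *some* failing ERM rule. Bousquet et al. (2020) show that proper learners can lose a logarithmic factor. Our polynomial gap holds although the class is unrestricted, is tailored to the population, and has ties broken in its favor. It complements Asilis et al. (2024), who obtain optimal learners from regularizers that see the unlabeled sample and the test point. The cost in PPE sees neither.

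We use several known ideas. Mistake-driven learners run in a fixed order give compression schemes (Floyd and Warmuth, 1995). Hypotheses can be indexed by the rounds in which a learner errs (Ben-David et al., 2009). Stopping at a random time turns mistake bounds into error bounds (Helmbold and Warmuth, 1995). The factor of two for posterior sampling appears in Haussler et al. (1994). Our lower bound starts from the revealed-preference comparison familiar in mechanism design (Rochet, 1987). Section 5 uses the Gaussian orthant probabilities of Kudô (1963), with an invariance similar to the one Kabluchko and Zaporozhets (2018) prove for Gaussian simplices.

## 2. Personalized Previous Experiences

We first recall the model, and then define the two quantities we compare.

### 2.1 Users and their responses

A *population* is a distribution over user types $u$. A type specifies features $x\in\mathbb R^d$ and a distribution $P_u$ over pairs $(a,y)$. Here $a$ is an item in a standard Borel space $\mathcal A$, and $y\in\{\pm1\}$ is its label. Given $u$, the experiences $z=((a_j,y_j))_{j\le n}$ and the test example $(a,y)$ are iid from $P_u$. We assume throughout that each user's item distribution has no atoms. All results hold for every $d\ge1$.

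A *classifier* is a Borel map $h:\mathbb R^d\times\mathcal A\to\{-1,0,1\}$. The value $0$ marks the decision boundary, where cost-minimizing users typically land. A user counts a boundary item as fitted, and at test time a $0$ is resolved by a fair coin. With the squared cost that Levanon and Rosenfeld use for PPE, the response is

$$\Delta_h(x,z)\in\operatorname*{argmin}_{x'\in\mathbb R^d}\ \frac1n\sum_{j=1}^n\mathbb 1\{h(x',a_j)=-y_j\}+\frac12\|x-x'\|^2, \tag{1}$$

and the strategic error is

$$\mathrm{err}_n(h)=\tfrac12\,\mathbb E\big[1-y\,h(\Delta_h(x,z),a)\big].$$

We assume responses are measurable. Our results hold for every rule that breaks ties as a function of $(x,z)$. If (1) has no minimizer, we write $\Delta_h=\bot$ and charge an error.

### 2.2 Two benchmarks

**Definition 1.** For a given population, let

$$\mathrm{OPT}(n)=\inf_h\mathrm{err}_n(h),\qquad \mathrm{Bayes}(k)=\inf_A\mathbb P\big[A(x,z_{1:k},a)\ne y\big],$$

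where $A$ ranges over all predictors and $z_{1:k}$ denotes $k$ experiences.

The response is a function of $(x,z)$, so $\mathrm{OPT}(n)\ge\mathrm{Bayes}(n)$. Also, $\mathrm{Bayes}(0)$ is the best error when users do not move. Hence, over the class of all classifiers, the task is *incentive-aligned* in the sense of Levanon and Rosenfeld whenever $\mathrm{OPT}(n)<\mathrm{Bayes}(0)$.

## 3. What the System Can Obtain

We begin with the upper bounds, whose mechanism suggests the lower bounds.

**Users as ordered learners.** A *discretization* consists of a finite Borel partition $\mathcal Q$ of $\mathbb R^d$, such that $x$ is almost surely interior to its cell, and a finite Borel partition $\mathcal P$ of $\mathcal A$. A *labeling* assigns a sign to each cell of $\mathcal P$.

**Definition 2.** An *ordered learner* specifies a discretization and, for each cell of $\mathcal Q$, a linear order on all labelings. It predicts with the first labeling that fits $z$, in the order attached to the cell of $x$. If none fits, it is charged an error.

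**Lemma 1.** $\mathrm{OPT}(n)$ is at most the error of any ordered learner.

The proof (Appendix A.1) places every labeling near almost every user, at distances that increase in the desired order.

**Mistakes as messages.** A *mistake-driven rule* is an online predictor that uses $x$, the current item, a fresh fair coin, and the list of examples on which it has erred so far. It sees features and items only through a discretization.

**Lemma 2.** If a mistake-driven rule makes $M$ mistakes in expectation on $n+1$ examples of a random user, then $\mathrm{OPT}(n)\le M/(n+1)$.

In the proof (Appendix A.2), each labeling is encoded by the places where it overrules the rule. The cheapest labeling that fits $z$ then replays the rule on the user's private data.

**Theorem 1.** In every population:

1. $\mathrm{OPT}(n)\le\mathrm{Bayes}(k)+\dfrac{k}{n+1}$ for all $0\le k\le n$.
2. If items lie in the unit ball of $\mathbb R^\ell$, and each user has a unit vector $\theta_u$ with $y\,\theta_u^\top a\ge\gamma>0$ almost surely, then $\mathrm{OPT}(n)\le\dfrac1{\gamma^2(n+1)}$.
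3. If all users have the same item distribution, then $\mathrm{OPT}(n)\le2\,\mathrm{Bayes}(n)$.

The proof is in Appendix A.3. In particular, incentives align as soon as some $k\le n$ experiences lower the Bayes error by more than $k/(n+1)$.

## 4. What Every System Must Pay

The mechanism behind the first part of Theorem 1 looks wasteful, since it guesses at random until it has been corrected $k$ times. We now show that nothing does better in general.

### 4.1 Informative responses require mistakes

Consider two users who differ only in $s$ of their experiences. If the first user's response fits all $s$ experiences of the second, then the second will not choose anything that is worse on the rest of objective (1). So if responses vary widely across users, most responses must fail on other users' data.

**Lemma 3.** Fix $h$, $x$, and $n-s$ of the experiences. Suppose that the other $s$ experiences are iid given a random element $U$, and let $\mu$ be the unconditional law of one of them. Assume that (1) almost surely has at most one minimizer, and let $g$ be the response. Put

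$$\varepsilon_\mu(g)=\mu\{(a,y):h(g,a)=-y\},\qquad\varepsilon_\mu(\bot)=1 .$$

Let $\phi_g$ and $f_U$ be vectors of norm at most one in a Euclidean space, determined by $g$ and $U$ respectively. If $\delta>0$ and $\mathbb E\langle\phi,f_U\rangle^2\le\delta^4$ for every fixed $\phi$ of norm at most one, then

$$\mathbb E\langle\phi_g,f_U\rangle\le s\,\mathbb E\,\varepsilon_\mu(g)+3\delta+\frac1{s+1}.$$

The proof is in Appendix A.4. In our applications $f_U$ is the user's taste and $\phi_g$ is the system's prediction of it. Learning the taste therefore requires an error rate of about $1/s$ on items typical of *other* users. This hurts if every user also meets such items.

### 4.2 The exact price

Our population has *routine* items, which everyone likes, and *niche* items, on which tastes differ. Routine items come in categories. A user meets all categories, but her favorites somewhat more often, and her favorites determine her niche tastes. The useful signal thus lies in which items she has met. Such self-selection is a familiar feature of recommendation data (Schnabel et al., 2016).

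**Theorem 2.** For every $\eta>0$ there is $c>0$ such that, for all integers $1\le k\le cn$, some population with noisy labels satisfies

$$\mathrm{OPT}(n)\ge\mathrm{Bayes}(k)+(1-\eta)\frac kn .$$

The proof is in Appendix A.5. Together with Theorem 1, this gives the formula in the introduction.

### 4.3 Slower rates without noise

The population in Theorem 2 depends on $n$, and most of its error is label noise. If we give up the sharp constant, we can remove both features.

**Theorem 3.** For every $\alpha>0$ there is a single population, in which each user's label is a deterministic function of the item, such that

$$\mathrm{Bayes}(n)=\Theta(n^{-\alpha})\qquad\text{and}\qquad\mathrm{OPT}(n)=\Theta\big(n^{-\alpha/(1+\alpha)}\big)$$

as $n\to\infty$. The constants depend only on $\alpha$.

The new difficulty is that noiseless niche labels might tell the system where to place its mistakes. The proof (Appendix A.6) prevents this by additive secret sharing: each taste is split into two shares, either of which alone is independent of it. By Theorem 1, no population with this Bayes rate has a larger slowdown.

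**Proxy losses.** It matters that users count mistakes. Suppose instead that scores are real and users minimize the squared or hinge loss. Offer one option for each set of $n$ labeled cells, with score $y_j$ on those cells. Elsewhere use score $\pm\frac12$, with the sign given by the Bayes predictor for the discretized data. If the user's items lie in distinct cells, her true set has zero loss and every other option has loss at least $1/(4n)$. Placing the options as in Lemma 1 therefore brings the error arbitrarily close to $\mathrm{Bayes}(n)$. So replacing (1) by a proxy, as the experiments of Levanon and Rosenfeld do, can change the achievable rate.

## 5. Bilinear Classifiers

Levanon and Rosenfeld use the classifiers $h_W(x,a)=\operatorname{sign}(a^\top Wx)$, with $W\in\mathbb R^{\ell\times d}$. They point out that strategic users land on the decision boundary, and repair the system's loss accordingly. In PPE the users are also learners, and their zero margin has a cost that no choice of $W$ removes.

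**Theorem 4.** There is a constant $C_0$ such that the following holds for all $0<\gamma\le\frac12$ and $n\ge C_0/\gamma^2$. For all sufficiently large $\ell$, some population satisfies the margin condition of Theorem 1, and yet for every $W$,

$$\mathrm{err}_n(h_W)\ge\frac{\ln(\gamma^2n)}{40\,\gamma^2n}.$$

The proof (Appendix A.7) shows that, on a Gaussian population with small user features, all matrices of rank above $n$ have *exactly the same* error. For smaller ranks it uses the boundary convention of Section 2, since a user may then move to a point where all scores vanish.

## 6. Conclusions

A shared goal does not make a user's private information available to the system. When users best-respond to their past mistakes, the worst-case price of $k$ experiences is asymptotically $k/n$, for $k$ small relative to $n$. Better models can improve on bilinear classifiers, but no model avoids this price. We leave open whether compact classifiers can attain our upper bounds, and whether the sharp constant persists without label noise.

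## A. Proofs

### A.1 Lemma 1

Let $g_{Q,0},\dots,g_{Q,J-1}$ be the labelings in the order attached to $Q\in\mathcal Q$. Take $\lambda>0$ with $\lambda^2<1/n$, and independent uniform $\omega_i\in[0,1]$. For $1\le i<J$, define the family of parallel hyperplanes

$$\Gamma_i=\{x'\in\mathbb R^d:\ x'_1\in\lambda^{J-i}(\mathbb Z+\omega_i)\}.$$

These sets are closed and almost surely disjoint. For $x'\in Q$, set $h(x',\cdot)=g_{Q,i}$ if $x'\in\Gamma_i$, and $h(x',\cdot)=g_{Q,0}$ if $x'$ lies in no $\Gamma_i$.

Call $x$ *good* if the closed ball of radius $\lambda$ around it lies in one cell of $\mathcal Q$, and

$$0<\operatorname{dist}(x,\Gamma_1)<\dots<\operatorname{dist}(x,\Gamma_{J-1})\le\lambda .$$

The $i$th distance is uniform on $[0,\lambda^{J-i}/2]$, so $x$ is good with probability tending to one as $\lambda\to0$. Given $\eta>0$, fix $\lambda$ and $\omega$ so that the $\Gamma_i$ are disjoint and $x$ is good with probability at least $1-\eta$.

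Suppose $x$ is good and some labeling fits $z$. The user can reach that labeling at cost at most $\lambda^2/2$, which is less than the loss from one mistake. She therefore moves to the nearest point whose labeling fits $z$, and this point carries the first such labeling. So $\mathrm{err}_n(h)$ exceeds the learner's error by at most $\eta$. ∎

### A.2 Lemma 2

Fix $\eta>0$. A user's $n+1$ items are almost surely distinct. We may therefore refine $\mathcal P$ until they lie in distinct cells with probability at least $1-\eta$. Number the $N$ cells in uniformly random order, and give each an independent fair coin.

For each cell of $\mathcal Q$, decode a string $e\in\{0,1\}^N$ into a labeling as follows. Start with an empty list and visit the item cells in order. At cell $i$, compute the rule's prediction from the list and the cell's coin. If $e_i=0$, label the cell with this prediction. If $e_i=1$, use the opposite label and append the labeled cell to the list. This is a bijection from strings to labelings. Order the labelings lexicographically by their strings.

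Suppose the items lie in distinct cells. Any prefix that fits the experiences in its cells can be completed to fit all of $z$. So the first string that fits $z$ has $e_i=1$ exactly when cell $i$ holds an experience that the rule mispredicts. In particular, the test cell has $e_i=0$. The ordered learner thus errs exactly when the rule, run on all $n+1$ examples in cell order, errs on the test example.

Given the examples, this order is uniform and the coins are independent. If two items share a cell, use a fresh uniform order and fresh coins for this comparison. The reordered examples are then iid from $P_u$, and the test position is uniform and independent of them. Averaged over the numbering and the coins, the learner's error is at most $M/(n+1)+\eta$. Fix an outcome that is no worse than average and apply Lemma 1. ∎

### A.3 Theorem 1

The Borel subsets of $\mathbb R^d$ whose boundary has probability zero form an algebra that generates the Borel sets. Every event in a product space can be approximated in probability by finite unions of rectangles from generating algebras. So for each $k$ and $\eta>0$, some predictor $A$ with error at most $\mathrm{Bayes}(k)+\eta$ sees its inputs only through a discretization.

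*Part 1.* Predict by the coin until $k$ mistakes have been made. From then on, predict with $A$ applied to those $k$ examples. The indicators of whether each coin matches its label are independent of the user and of all the examples. Given these indicators, the $k$ recorded examples and any later example are iid from $P_u$. Hence $M\le k+(n+1)(\mathrm{Bayes}(k)+\eta)$, and Lemma 2 applies.

*Part 2.* Partition the unit ball into cells of diameter at most $\eta<\gamma$, and run the Perceptron on cell representatives. These have norm at most one and margin at least $\gamma-\eta$. On any such sequence the Perceptron makes at most $(\gamma-\eta)^{-2}$ mistakes (Novikoff, 1962). Apply Lemma 2.

*Part 3.* Take the discretization for $k=n$, refined as in A.2. For each $Q\in\mathcal Q$, generate a random labeling by drawing a type $u'$ conditioned on its features lying in $Q$, and then labeling the item cells $I$ independently according to $P_{u'}(y\mid a\in I)$. Repeat this independently forever. Order the labelings by first appearance, with any that never appear placed last.

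Condition on $Q$ and on the $n+1$ item cells, and suppose these are distinct. Since items are independent of the type, a generated labeling has the same law on these cells as the true labels. So the first one that fits $z$ predicts $+1$ with probability $p$, the conditional probability of $y=+1$ given the discretized data. The average error is at most

$$\mathbb E[2p(1-p)]+\eta\le2\,\mathbb E\min(p,1-p)+\eta\le2\,\mathrm{Bayes}(n)+3\eta .$$

Fix orders that are no worse than average and apply Lemma 1. In all three parts, let $\eta\to0$. ∎

### A.4 Lemma 3

The case $s=0$ is trivial, so let $s\ge1$. Let $R(x')$ be objective (1) without the terms of the $s$ random experiences. Order $\mathbb R^d\cup\{\bot\}$ by placing $\bot$ first, then sorting by $R$, and breaking ties lexicographically. Let $S'$ be an independent copy of the $s$ experiences, with its own $U'$, and let $g'$ be the response to it. Define

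$$\rho=\mathbb P[g'\preceq g\mid g],\qquad m=\mathbb P[g'=g\mid g].$$

*Step 1: low rank forces mistakes.* Suppose $g\ne\bot$ incurs no loss on $S'$. If $g'\notin\{g,\bot\}$, uniqueness of the minimizer gives $R(g')<R(g)$. So $g'\preceq g$ in every case. The experiences in $S'$ are iid given $U'$, so Jensen's inequality gives

$$\rho\ge(1-\varepsilon_\mu(g))^s .$$

This also holds for $g=\bot$. Writing $F(t)=\mathbb P[\rho\le t]$, we obtain

$$s\,\mathbb E\,\varepsilon_\mu(g)\ge\mathbb E\big[s(1-\rho^{1/s})\big]=\int_0^1t^{1/s-1}F(t)\,dt. \tag{2}$$

*Step 2: rare responses are costly.* Let $V$ be an independent uniform variable on $[0,1]$, and put $T=\rho-m+Vm$. This is the conditional probability that an independent pair $(g',V')$ precedes $(g,V)$ lexicographically. Such pairs almost surely do not tie, so symmetry gives $\mathbb E T^j=1/(j+1)$ for all $j$. Hence $T$ is uniform.

Any $g'\prec g$ has its own value of $\rho$ at most $\rho-m\le T$. Therefore $F(T)\ge\rho-m\ge(T-m)_+$. The right side of (2) equals $\mathbb E[T^{1/s-1}F(T)]$, and so is at least

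$$\mathbb E\big[T^{1/s}(1-m/T)_+\big]\ge\mathbb E(1-m/T)_+-\mathbb E\big[1-T^{1/s}\big].$$

The last expectation equals $1/(s+1)$. Also $1-m/T\ge1-\delta$ whenever $m\le\delta^2$ and $T\ge\delta$. Thus

$$\mathbb P[m\le\delta^2]\le s\,\mathbb E\,\varepsilon_\mu(g)+2\delta+\frac1{s+1}. \tag{3}$$

*Step 3: common responses are uninformative.* If $g_0$ has probability $m_0>\delta^2$, then Cauchy–Schwarz gives

$$\mathbb E\big[\mathbb 1\{g=g_0\}\langle\phi_{g_0},f_U\rangle\big]\le\sqrt{m_0}\,\delta^2\le m_0\delta .$$

Summing over these atoms gives $\mathbb E\langle\phi_g,f_U\rangle\le\delta+\mathbb P[m\le\delta^2]$. Combine this with (3). ∎

### A.5 Theorem 2

Here and in A.6, $x$ is a standard Gaussian independent of everything else. Each item also carries an independent uniform serial number in $[0,1]$, so that item distributions have no atoms. On $\mathbb R^L$ we use the inner product $\langle\phi,f\rangle=\frac1L\sum_b\phi(b)f(b)$.

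**Ties have probability zero.** Fix $h$ and $z$, and let $\mathcal L(x')$ be the loss term of (1). The function

$$x\mapsto\sup_{x'}\big[x^\top x'-\tfrac12\|x'\|^2-\mathcal L(x')\big]$$

is finite and convex, and every minimizer of (1) is a subgradient of it at $x$. A finite convex function is differentiable almost everywhere. So there is almost surely at most one minimizer.

**The population.** Choose $\tau\le\frac13$ with $1/\tau$ an integer and $(1-2\tau)^2/(1+\tau)^2\ge1-\eta$. Choose a power of two $L$ with $3(2/L)^{1/4}\le\tau^3/2$. Let $f_1,\dots,f_L\in\{\pm1\}^L$ be the rows of a Hadamard matrix, which are orthonormal. Set

$$K=\frac k\tau,\qquad\bar s=\frac{n\tau}K=\frac{n\tau^2}k,\qquad\Lambda=\frac{1-2\tau}{(1+\tau)^2\,\bar s},\qquad\beta=\frac{2\Lambda}\tau .$$

Taking $c$ small makes $\bar s$ as large as we wish, with $\tau$ and $L$ fixed. In particular, we may assume $\beta\le\frac12$.

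A user has independent uniform favorites $u_1,\dots,u_K\in[L]$. To draw an example, choose a block $i\in[K]$ uniformly, and then one of three cases:

- *Niche*, with probability $\tau$. The item is $(i,\text{niche},b)$ with $b$ uniform in $[L]$. The label has mean $\beta f_{u_i}(b)$.
- *Own*, with probability $\tau$. The item is $(i,\text{routine},u_i)$ and the label is $+1$.
- *Random*, with probability $1-2\tau$. The item is $(i,\text{routine},v)$ with $v$ uniform in $[L]$, and the label is $+1$.

**The Bayes error.** Predict $+1$ on routine items. On $(i,\text{niche},b)$, predict $f_v(b)$, where $v$ is the category of the first routine experience in block $i$. If there is none, toss a coin.

With $q=(1-\tau)\tau$, such an experience exists with probability $1-(1-q/k)^k\ge q(1-\tau)$. It is then own with probability $\tau/(1-\tau)$. Since $\langle f_v,f_{u_i}\rangle=\mathbb 1\{v=u_i\}$,

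$$\mathrm{Bayes}(k)\le\frac\tau2-\Lambda(1-\tau)\tau^2. \tag{4}$$

**The strategic error.** Fix $h$ and let $g$ be the response. Let $\varepsilon_i(g)$ be the probability that $h(g,\cdot)=-1$ on an item from the random case of block $i$. Let $\phi_{i,g}(b)$ be the mean of $h(g,\cdot)$ on $(i,\text{niche},b)$ over the serial number. Put $\varepsilon_i(\bot)=1$ and $\phi_{i,\bot}=0$. Ignoring errors on own items,

$$\mathrm{err}_n(h)\ge\frac\tau2+\frac1K\sum_{i=1}^K\Big[(1-2\tau)\,\mathbb E\,\varepsilon_i(g)-\Lambda\,\mathbb E\langle\phi_{i,g},f_{u_i}\rangle\Big]. \tag{5}$$

Fix $i$. Let the *context* $\mathcal C$ consist of $x$, the other favorites, the positions of the own experiences of block $i$, and all the remaining experiences. The number $s$ of these positions is binomial with mean $\bar s$.

Given $\mathcal C$, the probability that $u_i=v$ is proportional to $e^{Z_v}$, where

$$Z_v=\sum_j\ln\big(1+\beta y_jf_v(b_j)\big)$$

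and the sum runs over the niche experiences of block $i$. Their expected number is $\bar s$. Given $u_i$, the sum $\sum_jy_jf_v(b_j)$ has mean at most $\beta\bar s$ in absolute value and variance at most $\bar s$. Using $|\ln(1+t)-t|\le t^2$ for $|t|\le\frac12$, we get

$$\mathbb E|Z_v|\le\beta\sqrt{\bar s}+2\beta^2\bar s .$$

This tends to zero as $\bar s\to\infty$, because $\beta\le2/(\tau\bar s)$.

Call $\mathcal C$ *typical* if $\bar s/2\le s\le(1+\tau)\bar s$ and every value of $u_i$ has conditional probability at most $(1+\tau)/L$. By the inequalities of Chebyshev and Markov, we can choose $c$ so small that

$$\mathbb P[\mathcal C\text{ is not typical}]+2/\bar s\le\tau^3/2 .$$

Given a typical context, apply Lemma 3 with $U=u_i$. The bound on the posterior gives $\varepsilon_\mu\le(1+\tau)\varepsilon_i$. With Parseval's identity, it also allows $\delta=(2/L)^{1/4}$. On other contexts, bound the inner product by one. Averaging gives

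$$\mathbb E\langle\phi_{i,g},f_{u_i}\rangle\le(1+\tau)^2\,\bar s\;\mathbb E\,\varepsilon_i(g)+\tau^3 .$$

By the choice of $\Lambda$, the terms in $\varepsilon_i$ cancel in (5), leaving $\mathrm{err}_n(h)\ge\tau/2-\Lambda\tau^3$. Subtracting (4),

$$\mathrm{OPT}(n)-\mathrm{Bayes}(k)\ge\Lambda\tau^2(1-2\tau)=\frac{(1-2\tau)^2}{(1+\tau)^2}\cdot\frac kn\ge(1-\eta)\frac kn .\qquad∎$$

### A.6 Theorem 3

**The population.** For each scale $j\ge1$, let $L_j=\lceil2\cdot10^4\cdot2^{(1+\alpha)j}\rceil$. Let $\pi_j$ be proportional to $2^{-\alpha j}$, with $\sum_j\pi_j=\frac12$. A user has independent uniform *shares* $u_j^0,u_j^1\in[0,1)$ at every scale. Her taste $f_j\in\{\pm1\}^{L_j}$ records the first $L_j$ binary digits of $u_j^0+u_j^1\bmod1$.

With probability $\pi_j$, an example is the niche item $(j,b)$, with $b$ uniform in $[L_j]$ and label $f_j(b)$. With probability $\frac12$ it is routine, with label $+1$. A routine item is a sequence of entries $(i_j,v_j)_{j\ge1}$, independent given the user, in which $i_j$ is a fair bit. With probability $2^{-j}$ the item is *own at scale $j$*, and $v_j=u_j^{i_j}$. Otherwise $v_j$ is a fresh uniform number.

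**Upper bounds.** Each experience displays a given share of scale $j$ with probability $2^{-j-2}$. A value seen twice at the same scale and bit is almost surely that share. If $X$ counts its displays among $k$ experiences, then

$$\mathbb P[X\le1]\le2\,\mathbb E\,2^{-X}\le2e^{-k2^{-j-3}} .$$

The two shares determine $f_j$, so

$$\mathrm{Bayes}(k)\le4\sum_j\pi_j\,e^{-k2^{-j-3}}=O(k^{-\alpha}).$$

Theorem 1 with $k=\lfloor n^{1/(1+\alpha)}\rfloor$ gives $\mathrm{OPT}(n)=O(n^{-\alpha/(1+\alpha)})$.

**Lower bounds.** Fix $h$ and a large $n$. Let $j$ be the least scale with $2^{(1+\alpha)j}\ge n$. Let the context consist of $x$, the shares at other scales, the positions of the experiences that are own at scale $j$, and all the remaining experiences. The number $s$ of these positions is binomial with mean $\bar s=n2^{-j-1}$, which tends to infinity with $n$.

We apply Lemma 3 given the context, with $U=(u_j^0,u_j^1)$ and $f_U=f_j$. Let $\phi_g$ be the vector of mean predictions on the niche items of scale $j$, with $\phi_\bot=0$.

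About $U$, the context reveals only digits of the sum, and at most $n$ of them. This has two consequences. First, the other digits remain independent fair signs. So for $\|\phi\|\le1$,

$$\mathbb E\big[\langle\phi,f_j\rangle^2\mid\text{context}\big]\le\frac n{L_j}+\frac1{L_j}\le10^{-4},$$

and we may take $\delta=0.1$. Second, each share alone is still uniform. So $\mu$ is exactly the law of this user's routine examples that are *not* own at scale $j$. Those make up at least a quarter of $P_u$, and hence $\mathrm{err}_n(h)\ge\frac14\mathbb E\,\varepsilon_\mu(g)$.

For large $n$ we have $\mathbb P[s>2\bar s]+\mathbb E\frac1{s+1}\le0.2$. Averaging Lemma 3 over contexts with $s\le2\bar s$, and bounding the inner product by one on the others, gives

$$\mathbb E\langle\phi_g,f_j\rangle\le8\bar s\,\mathrm{err}_n(h)+\tfrac12 .$$

The niche items of scale $j$ also give $\mathrm{err}_n(h)\ge\frac{\pi_j}2\big(1-\mathbb E\langle\phi_g,f_j\rangle\big)$. Therefore

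$$\mathrm{err}_n(h)\ge\min\Big\{\frac1{32\bar s},\ \frac{\pi_j}8\Big\}=\Omega\big(n^{-\alpha/(1+\alpha)}\big).$$

Finally, Theorem 1 gives $\mathrm{Bayes}(k)\ge\mathrm{OPT}(n)-k/n$. Taking $n=\lceil Ck^{1+\alpha}\rceil$ for a large constant $C$ shows that $\mathrm{Bayes}(k)=\Omega(k^{-\alpha})$. ∎

### A.7 Theorem 4

**The population.** Put $\kappa=1/(2\gamma^2)$. A user has $\theta\sim N(0,I_\ell)$, and independent features $x$ uniform in the ball of radius $1/\sqrt n$. An example has a uniform label $y$ and item $a=yv/\|v\|$, where $v=\theta/\sqrt\kappa+\xi$ and $\xi\sim N(0,I_\ell)$.

As $\ell\to\infty$, the margin $y\,\theta^\top a/\|\theta\|$ converges in probability to $(1+\kappa)^{-1/2}>\gamma$. So conditioning each $P_u$ on margin at least $\gamma$ changes the error by $o(1)$, uniformly in $W$. It suffices to prove the bound for the unconditioned population, with $32$ in place of $40$.

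**The response.** If $W=0$, the error is $\frac12$. Otherwise let $r=\operatorname{rank}W$, and fix $x$ with $Wx\ne0$, which holds almost surely. Put $b_i=W^\top v_i$, where index $n+1$ is the test example. These vectors are jointly Gaussian and centered, with

$$\operatorname{Cov}(b_i,b_{i'})=C_{ii'}\,W^\top W,\qquad C=I+\kappa^{-1}\mathbf 1\mathbf 1^\top .$$

Moving to the origin removes all loss and costs less than $1/n$. So the response $x^*$ is the projection of $x$ onto the cone $\{x':b_i^\top x'\ge0\text{ for all }i\le n\}$.

For $J\subseteq[n]$ with $|J|<r$, let $M_J$ have columns $(b_i)_{i\in J}$, and define

$$\lambda_J=-(M_J^\top M_J)^{-1}M_J^\top x,\qquad x_J=x+M_J\lambda_J .$$

The $b_i$ have a joint density on the range of $W^\top$. Hence, almost surely, $M_J$ has full column rank and $Wx_J\ne0$. Let $E_J$ be the event that $\lambda_J>0$ and $b_i^\top x_J>0$ for all $i\in[n]\setminus J$.

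By the optimality conditions for projection, on $E_J$ we have $x^*=x_J$, with active set $J$. So these events are disjoint. Conversely, if $Wx^*\ne0$, the active vectors do not span the range of $W^\top$, so almost surely there are fewer than $r$ of them. Some $E_J$ then occurs, unless a multiplier vanishes. The next step shows that this has probability zero.

**Invariance.** Write $M_J=HC_{JJ}^{1/2}$, where $H$ has iid Gaussian columns. Then

$$\lambda_J=-C_{JJ}^{-1/2}(H^\top H)^{-1}H^\top x .$$

The law of $H$ is invariant under right multiplication by orthogonal matrices. So for nonempty $J$, the vector $(H^\top H)^{-1}H^\top x$ is rotation invariant, and it is almost surely nonzero. The signs of $\lambda_J$ are therefore distributed as those of $N(0,C_{JJ}^{-1})$.

Given $M_J$, the conditional mean of every other $b_i$ lies in the column span of $M_J$, which is orthogonal to $x_J$. Thus $(b_i^\top x_J)_{i\notin J}$ is conditionally $N(0,\|Wx_J\|^2C^J)$, where $C^J$ is the Schur complement of $C_{JJ}$ in $C$. It follows that

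$$p_J=\mathbb P[E_J],\qquad q_J=\mathbb P\big[E_J\text{ and }b_{n+1}^\top x_J<0\big]$$

do not depend on $W$, $x$, $\ell$ or $d$. Taking any matrix of rank above $n$ shows that $\sum_{J\subseteq[n]}p_J=1$. When $Wx^*=0$ the error is $\frac12$, so

$$\mathrm{err}_n(h_W)=\sum_{|J|<r}q_J+\frac12\sum_{|J|\ge r}p_J\ge\frac12\sum_Jq_J. \tag{6}$$

**A scalar formula.** Let $\omega_0,\dots,\omega_{n+1}$ be iid standard normal, and put $\zeta_i=\omega_i-\omega_0/\sqrt\kappa$, so that $\zeta\sim N(0,C)$. For each $J$, let $\lambda=C_{JJ}^{-1}\zeta_J$, extended by zeros. Its part on $J$ is $N(0,C_{JJ}^{-1})$, and $(C\lambda-\zeta)_{i\notin J}$ is an independent $N(0,C^J)$ vector. So $q_J$ is the probability that $\lambda$ is positive on $J$, while $C\lambda-\zeta$ is positive on $[n]\setminus J$ and negative at $n+1$.

Let $t$ be the unique solution of

$$\kappa t=\sqrt\kappa\,\omega_0+\sum_{i\le n}(\omega_i-t)_+ .$$

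Set $\lambda_i=(\omega_i-t)_+$ for $i\le n$, and $\lambda_{n+1}=0$. Then $(C\lambda-\zeta)_i=(t-\omega_i)_+$ for $i\le n$, and $(C\lambda-\zeta)_{n+1}=t-\omega_{n+1}$. So if $\omega_{n+1}>t$, the event above almost surely occurs for $J=\{i\le n:\omega_i>t\}$. Hence

$$\sum_Jq_J\ge\mathbb P[\omega_{n+1}>t].$$

**The estimate.** Let $\bar\Phi$ be the standard normal tail, and define $t_0>0$ by $n\bar\Phi(t_0)=\kappa t_0^2/2$. The Gaussian tail bound $\mathbb E(\omega_1-t_0)_+\le\bar\Phi(t_0)/t_0$ and Markov's inequality give $\sum_{i\le n}(\omega_i-t_0)_+\le\kappa t_0$ with probability at least $\frac12$. Independently, $\omega_0\le0$ with probability $\frac12$. When both hold, $t\le t_0$. Since $\omega_{n+1}$ is independent of $t$, inequality (6) gives

$$\mathrm{err}_n(h_W)\ge\frac{\bar\Phi(t_0)}8=\frac{t_0^2}{32\,\gamma^2n}.$$

Finally, $\bar\Phi(t_0)/t_0^2=1/(4\gamma^2n)$, so $t_0^2\sim2\ln(\gamma^2n)$ as $\gamma^2n\to\infty$. Choose $C_0$ so that $t_0^2\ge\ln(\gamma^2n)>0$ whenever $\gamma^2n\ge C_0$. ∎
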